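\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\one}{\mathbf 1}
\newcommand{\RR}{\mathbb R}
\newcommand{\KK}{\mathcal K}
\newcommand{\Bin}{B_{\mathrm{in}}}
\newcommand{\Bout}{B_{\mathrm{out}}}

\title{On the Threshold of the Griesmer Bound for\\ Nonlinear and Systematic Codes of Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an alphabet of $q\ge2$ symbols and let $k$ be sufficiently large. We prove that every code, linear or not, with $q^k$ words and distance $d\le(q-1)q^{k-2}-c_q$ satisfies the Griesmer bound, where $c_2=c_3=0$ and $c_q=16q^3$ for $q\ge4$.
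This threshold is asymptotically sharp: for some distances $d=(1+o(1))(q-1)q^{k-2}$, systematic codes are shorter than the bound by at least $(1/2-o(1))k$ symbols.
The main step is that a code of length $n$ and distance $d$ has at most $qn+q(q-1)t^2$ words, provided that $t=(q-1)n-qd$ is positive and $n\ge(2t)^{\kappa}$ for a constant $\kappa=\kappa(q)$.
\end{abstract}

\section{Introduction}

Our aim is to find the distance at which the Griesmer bound stops being a bound for all codes. We show that, for a fixed alphabet and large dimension $k$, this distance is asymptotic to $(q-1)q^{k-2}$, the distance of the first-order Reed--Muller code.

Below this value the bound holds for every code, except possibly at the last $16q^3$ distances when $q\ge4$ (Theorem~\ref{thm:below}). In particular, for large $k$ it holds for every binary code with $2^k$ words and $d\le2^{k-2}$. Slightly above this value it can fail by an amount linear in $k$, even for systematic codes (Theorem~\ref{thm:above}). The first result rests on an extension of the $q$-ary Plotkin bound past its usual range, with an additive error that does not depend on the length (Theorem~\ref{thm:size}). We do not obtain an explicit value for how large $k$ must be.

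\section{The Griesmer Bound}

Throughout, $q\ge2$ is a fixed integer, not necessarily a prime power. An $(n,M,d)$ code is a set of $M$ words of length $n$ over $q$ symbols, at pairwise Hamming distance at least $d$. The largest possible $M$ is $A_q(n,d)$. An $(n,q^k,d)$ code is \emph{systematic} if its projection on some $k$ coordinates is a bijection. We write $N_q(k,d)$ for the least length of an $(n,q^k,d)$ code, and $S_q(k,d)$ for the least length of a systematic one.

\begin{theorem}[Griesmer bound \cite{Gri,SoSt}]
If $q$ is a prime power, every linear $(n,q^k,d)$ code satisfies
\[
n\ \ge\ g_q(k,d):=\sum_{j=0}^{k-1}\left\lceil\frac d{q^j}\right\rceil .
\]
\end{theorem}

Bellini \cite{Bel} proved the same inequality for systematic codes when $d\le q$, when $d\le4$, and when $q=2$ and $d\le6$. Bellini, Guerrini, Meneghetti and Sala \cite{BGMS} (see also \cite{GMS}) extended it to $d\le2q$ and to distances of special forms, such as $q^{k-1}\mid d$, or $d=2^r-2^s$ when $q=2$. Alderson \cite{Ald} proved it for arbitrary codes when $k=2$ or $d\le q^2$. It is false in general: Levenshtein's construction \cite{Lev} gives a binary $(19,16,10)$ code, and \cite{BGMS} gives a systematic binary $(34,16,18)$ code.

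We measure the position of a code relative to the Plotkin range by the integer
\[
t=(q-1)n-qd .
\]
The Plotkin bound \cite{Plo} states that $A_q(n,d)\le qd/(-t)$ if $t<0$. It implies $N_q(k,d)\ge\sum_{j<k}d/q^j>g_q(k,d)-k$, so the Griesmer bound never fails by as much as $k$.

Let $s_q(f)$ denote the sum of the digits of $f$ in base $q$.

\begin{lemma}\label{lem:digits}
If $d=hq^{k-1}-f$ with integers $h$ and $0\le f<q^{k-1}$, then $(q-1)g_q(k,d)=qd-h+s_q(f)$.
\end{lemma}
\begin{proof}
For $j<k$ we have $\lceil d/q^j\rceil=hq^{k-1-j}-\lfloor f/q^j\rfloor$. Sum over $j$ and use the identity $(q-1)\sum_{j\ge0}\lfloor f/q^j\rfloor=qf-s_q(f)$.
\end{proof}

The next lemma is classical.

\begin{lemma}\label{lem:short}
We have $N_q(k+1,d)\ge N_q(k,d)+1$. Moreover, $A_q(n,d)\le qn$ whenever $t\le0$.
\end{lemma}
\begin{proof}
Keeping the words with the most frequent last symbol gives $A_q(n,d)\le qA_q(n-1,d)$, and hence the first claim. If $t\le0$, the Plotkin bound gives
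\[
A_q(n-1,d)\le\frac{(q-1)n-t}{q-1-t}\le n.\qedhere
\]
\end{proof}

We shall use the standard simplex embedding. Replace the symbols by $q$ vectors of $\RR^{q-1}$ with squared norm $q-1$ and pairwise inner product $-1$. A word $x$ then becomes a vector $\varphi(x)\in\RR^{(q-1)n}$, and
\begin{equation}\label{eq:embed}
\varphi(x)\cdot\varphi(y)=(q-1)n-q\dist(x,y).
\end{equation}
For distinct words of an $(n,M,d)$ code this is at most $t$.

\section{The case $d$ slightly below $(1-1/q)n$}

\begin{theorem}\label{thm:size}
There is a constant $\kappa=\kappa(q)$ such that, if $t=(q-1)n-qd\ge1$ and $n\ge(2t)^\kappa$, then
\[
A_q(n,d)\le qn+q(q-1)t^2 .
\]
\end{theorem}

For $q=2$ and $t=1$ the bound is attained by the conference matrix codes \cite{SlSe}. The closest earlier result is due to Balla \cite{Bal}, who settled a conjecture of Tiet\"av\"ainen by proving $A_q(n,d)\le(2+o(1))(q-1)n$ in the wider range $t=o(n^{1/3})$. For $q=2$, the quantitative form of his bound would already give Theorem~\ref{thm:below} with some positive constant in place of $c_2=0$. For $q\ge3$ its main term is too large to reach the threshold.

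The proof bounds the multiplicity of an eigenvalue of a nonnegative matrix. We first show that, in a counterexample, almost all words fall into groups of $q$ words that disagree almost everywhere. We then bound the number of linear relations between these groups. Three ideas are borrowed. Combining vertex deletion with counts of closed walks comes from Jiang, Tidor, Yao, Zhang and Zhao \cite{JTYZZ}. The Frobenius norm estimates in Lemma~\ref{lem:structure} adapt those of Balla \cite{Bal}. The use of an orthonormal basis of the kernel in the last step follows Bukh and Cox \cite{BC}.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ and $J$ for the all-one vector and matrix. \emph{Nonnegative} always means entrywise, and $\preceq$ is the positive semidefinite order. For a symmetric matrix $B$, let $B_Y$ be its principal submatrix on $Y$, and let $\nu(B)$ be the number of its eigenvalues that are at least $1$, with multiplicity. Thus $\nu(B)$ is the largest dimension of a subspace on which $f^TBf\ge\|f\|^2$. Deleting one index lowers $\nu(B)$ by at most one.

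Let $A$ be a symmetric matrix indexed by a finite set $V$ of vertices. The \emph{weight} of a walk $x_0,\dots,x_L$ is $\prod_iA_{x_{i-1}x_i}$, where repeated vertices are allowed. The closed walks of length $L$ that visit $x$ have total weight
\[
W_x=\tr A^L-\tr (A_{V\setminus\{x\}})^L .
\]
We use two facts.
\begin{itemize}
\item[(W1)] If $A$ is nonnegative, the closed walks of length $L$ with at least $j$ distinct vertices have total weight at most $\frac1j\sum_xW_x$. This is double counting.
\item[(W2)] If the spectrum of $A$ lies in $[0,1]$, then $W_x\le1$. This follows from Cauchy interlacing.
\end{itemize}

\begin{lemma}\label{lem:walks}
For every $\theta\in(0,1)$ there is $\kappa_0=\kappa_0(q,\theta)$ with the following property. Let $B$ be a nonnegative symmetric matrix indexed by $V$, and let $u\in\RR^V$ be nonnegative. Suppose that
\begin{itemize}
\item[(a)] $f^TBf\le\|f\|^2+(u\cdot f)^2$ for all nonnegative $f$;
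\item[(b)] $f^TBf\le(1-\theta)\|f\|^2+(u\cdot f)^2$ for all nonnegative $f$ with at most $q$ nonzero entries.
\end{itemize}
Then
\[
\nu(B)\le\frac{|V|}{q+1/2}+(2+\|u\|^2)^{\kappa_0}.
\]
\end{lemma}
\begin{proof}
Put $A=(I+B)/2$, $\tau=2+\|u\|^2$ and $\rho=1-\theta/4$. Choose $\varepsilon>0$, and then an even integer $\ell\ge q$, such that
\[
\varepsilon+\frac{1+\varepsilon}{q+1}\le\frac1{q+1/2},\qquad 2q^2(\ell+1)^q\rho^{\ell-q}\le\varepsilon .
\]
Let $L=q\ell$, and let $\delta>0$ be sufficiently small in terms of $q$, $\theta$, $\varepsilon$ and $L$.

By (a), every real vector $f$ satisfies
\begin{equation}\label{eq:abs}
|f^TBf|\le|f|^TB|f|\le\|f\|^2+(u\cdot|f|)^2 ,
\end{equation}
where $|f|$ is taken entrywise. In particular $\|A\|\le\tau$. So at most $(L+1)\tau^{2L+1}/\delta\le\tau^{\kappa_0}$ vertices $x$ satisfy $(A^ju)_x^2>\delta$ for some $0\le j\le L$. Delete them. This preserves (a) and (b), and can only decrease the remaining entries of $A^ju$. We may therefore assume that
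\begin{equation}\label{eq:good}
(A^ju)_x^2\le\delta\qquad(x\in V,\ 0\le j\le L).
\end{equation}
Since $L$ is even, $\nu(B)\le\tr A^L$. It remains to prove that $\tr A^L\le|V|/(q+1/2)$.

\smallskip
\emph{Walks with more than $q$ vertices.} Fix $x$. Put $\Lambda(p)=p(A)_{xx}$ for a polynomial $p(z)$, and $m_j=\Lambda(z^j)\ge0$. Let $s$ be a polynomial of degree at most $L$, and let $|s|$ be the sum of the absolute values of its coefficients. By \eqref{eq:good}, column $x$ of $s(A)$ is a vector $f$ with $u\cdot|f|\le|s|\sqrt\delta$. So \eqref{eq:abs} gives
\begin{equation}\label{eq:moments}
\Lambda(zs^2)\ge-\delta|s|^2,\qquad\Lambda((1-z)s^2)\ge-\delta|s|^2 .
\end{equation}
Together with the identity $z(1-z)=z(1-z)^2+(1-z)z^2$, this gives $m_{j+1}\le m_j+5\delta$ for $j\le2L$. Hence $m_j\le2$ for $j\le2L+1$.

By Cramer's rule, $\det(I-zA_{V\setminus\{x\}})/\det(I-zA)=\sum_jm_jz^j$. Taking logarithms shows that $W_x=\Phi(m_1,\dots,m_L)$, for a polynomial $\Phi$ that depends only on $L$. We claim that $W_x\le1+\varepsilon$ if $\delta$ is small enough.

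If not, let $\delta\to0$ along counterexamples and pass to a limit of the vectors $(m_0,\dots,m_{2L+1})$. The limit has $m_0=1$, satisfies \eqref{eq:moments} with $\delta=0$, and has $\Phi\ge1+\varepsilon$. By the solution of the truncated Hausdorff moment problem \cite[Ch.~10]{Sch}, the first two properties say that it is the moment vector of a finitely supported probability measure on $[0,1]$. Take the diagonal matrix of the atoms, and write it in an orthonormal basis whose first vector consists of the square roots of the masses. The resulting matrix has spectrum in $[0,1]$ and has these moments at its first index. So (W2) gives $\Phi\le1$, a contradiction.

By (W1), the closed walks with more than $q$ vertices thus have total weight at most $(1+\varepsilon)|V|/(q+1)$.

\smallskip
\emph{Walks with at most $q$ vertices.} If $|Y|\le q$, then (b) and \eqref{eq:good} give $\|B_Y\|\le1-\theta+q\delta$, so $\|A_Y\|\le\rho$. A walk from $a$ to $b$ inside $Y$ consists of a simple path with $j<q$ steps, with a closed walk inside $Y$ attached at each of its vertices. The closed walks of length $i$ inside $Y$ at a given vertex have total weight at most $\rho^i$. Therefore
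\begin{equation}\label{eq:loop}
((A_Y)^\ell)_{ab}\le(\ell+1)^q\rho^{\ell-q}\sum_{j<q}(A^j)_{ab}.
\end{equation}

Consider a closed walk of length $L$ from $x$ with at most $q$ vertices, and cut it into $q$ blocks of $\ell$ steps. Some block visits no new vertex, so it stays in the set $Y$ of vertices already visited. Fix the position of this block and the part of the walk before it. Apply \eqref{eq:loop} to the block, and then sum over the other two parts without restriction. The total weight of these walks is at most
\[
q(\ell+1)^q\rho^{\ell-q}\sum_{j<q}m_{L-\ell+j}\le\varepsilon .
\]
Summing over $x$, we obtain $\tr A^L\le\varepsilon|V|+(1+\varepsilon)|V|/(q+1)\le|V|/(q+1/2)$.
\end{proof}

For the rest of this section, suppose that $t\ge1$, that $n\ge(2t)^\kappa$, and that $C$ is an $(n,M,d)$ code with
\[
M=qn+q(q-1)t^2+1 .
\]
We shall reach a contradiction when $\kappa$ is large. Put
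\[
T=2t,\qquad \eta=\frac t{qd},\qquad\beta=\frac nd-1=\frac{1+q\eta}{q-1}.
\]
All implied constants depend only on $q$, and not on $\kappa$. Since $T\ge2$ and $\eta\le T^{1-\kappa}$, we may assume that $\eta$ is smaller than any prescribed quantity of the form $T^{-O(1)}$. Note that
\begin{equation}\label{eq:etaM}
\eta M=\frac{qt}{q-1}+O(t^3/n)=O(T).
\end{equation}

Define a matrix $B$ indexed by $C$ by $B_{xx}=0$ and $B_{xy}=\dist(x,y)/d-1$ for $x\ne y$. Its entries lie in $[0,\beta]$. By \eqref{eq:embed}, the Gram matrix of the vectors $\varphi(x)/\sqrt{qd}$ is
\begin{equation}\label{eq:psd}
G=I-B+\eta J\succeq0,\qquad\text{and}\qquad\dim\ker G\ge M-(q-1)n .
\end{equation}
On $\ker G$ we have $f^TBf\ge\|f\|^2$, so
\begin{equation}\label{eq:nu}
\nu(B)\ge M-(q-1)n\ge M/q .
\end{equation}
As $B$ is nonnegative, \eqref{eq:psd} also gives $\|B_Y\|\le1+\eta|Y|$ for all $Y\subseteq C$. In particular $\|B\|=O(T)$.

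For a set $K$ of $q$ codewords, let $\chi_K$ be its indicator vector divided by $\sqrt q$. Define its \emph{defect} by
\[
\sigma_K=\chi_K^TG\chi_K=\frac1q\sum_{x,y\in K,\ x\ne y}(\beta-B_{xy}),
\]
where the sum is over ordered pairs. The defect is zero exactly when the words of $K$ are pairwise at distance $n$. Since $B_{xy}^2\le\beta B_{xy}$,
\begin{equation}\label{eq:frobK}
\|B_K\|_F^2\le q\beta\bigl((q-1)\beta-\sigma_K\bigr).
\end{equation}

Given a family $\KK$ of disjoint $q$-sets, called \emph{groups}, let $U$ be their union and $R=C\setminus U$. Let $X$ be the $U\times R$ submatrix of $B$. Write $B_U=\Bin+\Bout$, where $\Bin$ contains the entries within groups and $\Bout$ those between different groups. Let $H\subseteq\RR^U$ consist of the vectors with sum zero on each group. Its orthogonal complement $H^\perp$ in $\RR^U$ consists of the vectors that are constant on each group. We have $\|B_K-\beta(J-I)\|\le q\sigma_K$ and $\chi_K^TB\chi_K=1+q\eta-\sigma_K$. So, if all groups have defect at most $\sigma$, then
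\begin{equation}\label{eq:in}
f^T\Bin f\le(q\sigma-\beta)\|f\|^2\quad(f\in H),\qquad
g^T\Bin g\ge(1-\sigma)\|g\|^2\quad(g\in H^\perp).
\end{equation}

\begin{lemma}\label{lem:structure}
There is a family $\KK$ of groups such that $|R|+\sum_{K\in\KK}\sigma_K\le T^{O(1)}$.
\end{lemma}
\begin{proof}
Let $\sigma=1/(100q^4)$, and let $\KK$ be a maximal family of disjoint $q$-sets of defect at most $\sigma$. Put $\Delta=\sum_{K\in\KK}\sigma_K$ and $F=\|\Bout\|_F^2$. We shall prove that
\begin{align}
F&\le q^2\sigma\Delta+O(T^3),\label{eq:A}\\
\nu(B)&\le|\KK|+|R|-\Delta/3+F+O(T),\label{eq:B}\\
\nu(B)&\le|\KK|+\frac{|R|}{q+1/2}+4F+T^{O(1)}.\label{eq:C}
\end{align}
These imply the lemma. Indeed, $\nu(B)\ge|\KK|+|R|/q$ by \eqref{eq:nu}. So \eqref{eq:C} gives $|R|\le10q^2F+T^{O(1)}$. Then \eqref{eq:B} and \eqref{eq:A} give
\[
\Delta/3\le11q^2F+T^{O(1)}\le0.11\,\Delta+T^{O(1)}.
\]
Hence $\Delta$, $F$ and $|R|$ are all at most $T^{O(1)}$.

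\smallskip
\emph{Proof of \eqref{eq:A}.} For distinct groups let $w_{KK'}=\chi_K^TB\chi_{K'}\ge0$, and put $w_{KK}=0$. Fix $K$ and set
\[
g=\sum_{K'}w_{KK'}\chi_{K'},\qquad \alpha_K=\sum_{K'}w_{KK'}^2,\qquad \gamma_K=\sum_{K'}w_{KK'} .
\]
Then $\chi_K^TGg=q\eta\gamma_K-\alpha_K$ and $g^TGg\le\sigma\alpha_K+q\eta\gamma_K^2$. Applying \eqref{eq:psd} to $\sigma\chi_K+g$, we obtain
\[
\alpha_K\le\sigma\sigma_K+2q\eta\gamma_K+q\eta\gamma_K^2/\sigma=\sigma\sigma_K+O\bigl(\eta(1+\gamma_K^2)\bigr).
\]
Now $\sum_K\gamma_K^2\le\|B\one\|^2=O(T^2M)$. Also $F\le q^2\sum_K\alpha_K$, because the nonnegative entries of $B$ in $K\times K'$ have sum $qw_{KK'}$. Summing over $K$ and using \eqref{eq:etaM} gives \eqref{eq:A}.

\smallskip
\emph{Proof of \eqref{eq:B}.} By \eqref{eq:frobK},
\[
(1+\beta)^2\nu(B_U)\le\|B_U+\beta I\|_F^2\le q^2\beta^2|\KK|-q\beta\Delta+F .
\]
We have $q\beta=1+\beta+q\eta$ and $\beta\le2$. Therefore $\nu(B_U)\le|\KK|-\Delta/3+F+O(\eta M)$. Finally, $\nu(B)\le\nu(B_U)+|R|$.

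\smallskip
\emph{Proof of \eqref{eq:C}.} The matrix $\Bout$ has at most $4F$ eigenvalues greater than $1/2$. Take a subspace of dimension $\nu(B)$ on which $f^TBf\ge\|f\|^2$. Restrict it to the vectors $f=(f_U,f_R)$ for which $f_U$ lies in $H$ and is orthogonal to the corresponding eigenvectors. The dimension drops by at most $|\KK|+4F$. By \eqref{eq:in} we have $f_U^T\Bin f_U\le0$, so these vectors satisfy
\[
\|f_R\|^2\le f_R^TB_Rf_R+2f_U^TXf_R-\tfrac12\|f_U\|^2\le f_R^T\widetilde Bf_R,\qquad \widetilde B:=B_R+2X^TX .
\]
The first inequality also shows that $f_R=0$ forces $f_U=0$. Thus
\[
\nu(B)\le|\KK|+4F+\nu(\widetilde B),
\]
and it suffices to check that Lemma~\ref{lem:walks} applies to $\widetilde B$.

Let $f\in\RR^R$ be nonnegative, and let $g$ be the orthogonal projection of $Xf$ on $H^\perp$. Since $Xf$ is nonnegative, so is $g$, and $\|Xf\|^2\le q\|g\|^2$. Moreover $g^TXf=\|g\|^2$, $\one\cdot g=\one\cdot Xf$, and $g^TB_Ug\ge(1-\sigma)\|g\|^2$. Apply \eqref{eq:psd} to $(4qg,f)$. As $8q-16q^2\sigma\ge4q$, we get
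\begin{equation}\label{eq:tilde}
f^TB_Rf+4\|Xf\|^2\le\|f\|^2+(u\cdot f)^2,\qquad u=\sqrt\eta\,(\one+4qX^T\one).
\end{equation}
Here $\|u\|^2=O(T^3)$. This gives hypothesis (a).

For (b), let $Y\subseteq R$. If $|Y|<q$, then $\|B_Y\|\le(q-2)\beta$. If $|Y|=q$, then $\sigma_Y>\sigma$ by the maximality of $\KK$. Since $\tr B_Y=0$, \eqref{eq:frobK} then gives
\[
\|B_Y\|^2\le\frac{q-1}q\|B_Y\|_F^2\le(1+q\eta)(1+q\eta-\sigma).
\]
In both cases $\|B_Y\|\le1-\sigma/4$. Averaging this bound with \eqref{eq:tilde} gives (b) with $\theta=\sigma/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Let $\varepsilon=c/t^3$, where $c>0$ is a sufficiently small constant depending on $q$. Take the family of Lemma~\ref{lem:structure} and move the groups of defect greater than $\varepsilon$ into $R$. Now every group has defect at most $\varepsilon$, and still $b:=|R|\le T^{O(1)}$.

\smallskip
\emph{Step 1: for some $\theta\ge T^{-O(1)}$, the matrix $B_R$ has at most $b/q$ eigenvalues greater than $1-\theta$.}
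Put $\mu=1+\eta b$ and $A=(\mu I+B_R)/(2\mu)$. This matrix is nonnegative and has spectrum in $[0,1]$. If $|Y|<q$, then $\|B_Y\|\le(q-2)\beta\le1-1/q$, so $\|A_Y\|\le\rho:=1-1/(2q)$. The closed walks of length $L$ with fewer than $q$ vertices therefore have total weight at most $b^{q-1}q\rho^L$. By (W1) and (W2), for a suitable $L=O(\log(b+2))$,
\[
q\tr A^L\le b+q^2b^{q-1}\rho^L\le b+\tfrac12 .
\]
Let $\theta=1/(4L(b+1))$. We may assume that $\eta b\le\varepsilon\theta/2$. Then each eigenvalue of $B_R$ greater than $1-\theta$ gives an eigenvalue of $A$ greater than $1-\theta$. If there are $h$ of them, then $qh(1-L\theta)\le b+\frac12$. This forces $qh\le b$.

\smallskip
\emph{Step 2: eliminating $R$.} Define
\[
D=\bigl((1+\varepsilon\theta)I-B_R\bigr)^{-1},\qquad E=\Bout+XDX^T,\qquad E'=\Bout+(1+\varepsilon)XDX^T .
\]
(If $R$ is empty, the terms involving $D$ are omitted.) Since $\|B_R\|\le1+\varepsilon\theta/2$, the matrix $D$ is positive definite, with $\|D\|\le2/(\varepsilon\theta)$. Its Neumann series shows that it is nonnegative. So $0\le E'_{xy}\le(1+\varepsilon)E_{xy}$ for all $x,y\in U$.

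Consider the vectors $f\in\ker G$ such that $f_U\in H$ and $f_R$ is orthogonal to the eigenvectors counted in Step~1. They form a space of dimension at least
\[
M-(q-1)n-|\KK|-\frac bq=(q-1)\Bigl(\frac Mq-n\Bigr)>(q-1)^2t^2 .
\]
For such $f$ we have $f_R^T(I-B_R)f_R\ge\theta\|f_R\|^2$, and hence $f_R^TD^{-1}f_R\le(1+\varepsilon)f_R^T(I-B_R)f_R$. From $f^TBf\ge\|f\|^2$ we obtain
\begin{align*}
\|f_U\|^2&\le f_U^TB_Uf_U+2f_U^TXf_R-(1+\varepsilon)^{-1}f_R^TD^{-1}f_R\\
&\le f_U^T(\Bin+E')f_U .
\end{align*}
The first line shows that $f_U=0$ forces $f_R=0$. Now use \eqref{eq:in} and $1+\beta\ge q/(q-1)$. We obtain a subspace $H_0\subseteq H$ of dimension
\[
r=(q-1)^2t^2+1
\]
such that
\begin{equation}\label{eq:lower}
f^TE'f\ge\Bigl(\frac q{q-1}-q\varepsilon\Bigr)\|f\|^2\qquad(f\in H_0).
\end{equation}

Next let $g\in H^\perp$, and apply \eqref{eq:psd} to $(g,DX^Tg)$. Since $I-B_R\preceq D^{-1}$, this gives $g^T(\Bin+E)g\le\|g\|^2+(u\cdot g)^2$, where now $u=\sqrt\eta\,(\one+XD\one)$. By \eqref{eq:in},
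\begin{equation}\label{eq:upper}
g^TEg\le\varepsilon\|g\|^2+(u\cdot g)^2\qquad(g\in H^\perp).
\end{equation}
We have $\|XD\one\|\le T^{O(1)}$. So \eqref{eq:etaM} shows that, for large $\kappa$,
\begin{equation}\label{eq:unorm}
\|u\|^2\le\frac{qt}{q-1}+\varepsilon .
\end{equation}

\smallskip
\emph{Step 3: comparing \eqref{eq:lower} and \eqref{eq:upper}.} Take a matrix whose columns form an orthonormal basis of $H_0$, and let $v_x\in\RR^r$, $x\in U$, be its rows. Then $\sum_xv_xv_x^T=I_r$, and $\sum_{x\in K}v_x=0$ for each group $K$. For $x\in K$ put
\[
S_x=\sum_{y\in K}v_yv_y^T,\qquad a_x=\sqrt{\tr S_x},\qquad P_x=S_x/a_x ,
\]
with $P_x=0$ if $a_x=0$. These three functions of $x$ are constant on groups, and
\[
\sum_xS_x=qI_r,\qquad\sum_x\|P_x\|_F^2\le\sum_xa_x^2=qr .
\]
If $q$ real numbers have sum zero, the square of each is at most $(q-1)/q$ times the sum of their squares. Thus $v_xv_x^T\preceq\frac{q-1}qS_x$, and
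\[
(v_x\cdot v_y)^2\le\Bigl(\frac{q-1}q\Bigr)^2\tr(S_xS_y)=\Bigl(\frac{q-1}q\Bigr)^2a_xa_y\tr(P_xP_y).
\]
Summing \eqref{eq:lower} over the basis and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:CS}
\begin{split}
\Bigl(\frac q{q-1}-q\varepsilon\Bigr)r&\le(1+\varepsilon)\sum_{x,y}E_{xy}|v_x\cdot v_y|\\
&\le(1+\varepsilon)\frac{q-1}q\Bigl(\sum_{x,y}E_{xy}a_xa_y\Bigr)^{1/2}\Bigl(\sum_{x,y}E_{xy}\tr(P_xP_y)\Bigr)^{1/2}.
\end{split}
\end{equation}

By \eqref{eq:upper}, the first sum in the last line is at most $qr(\varepsilon+\|u\|^2)$. Applying \eqref{eq:upper} to each matrix entry of $P_x$, we see that the second is at most $\varepsilon qr+\|\sum_xu_xP_x\|_F^2$. For every symmetric $Z$ with $\|Z\|_F=1$ we have $\tr(P_xZ)^2\le\tr(S_xZ^2)$, again by Cauchy--Schwarz. Therefore
\[
\Bigl(\sum_xu_x\tr(P_xZ)\Bigr)^2\le\|u\|^2\sum_x\tr(S_xZ^2)=q\|u\|^2 ,
\]
and so $\|\sum_xu_xP_x\|_F^2\le q\|u\|^2$. Square \eqref{eq:CS}, divide by $r$ and use \eqref{eq:unorm}. This yields
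\[
r\le(1+O(\varepsilon))\frac{(q-1)^4}{q^2}\bigl(\|u\|^2+\varepsilon\bigr)\bigl(\|u\|^2+\varepsilon r\bigr)\le(q-1)^2t^2+O(\varepsilon t^3).
\]
The error is less than $1$ when $c$ is small. This contradicts the value of $r$.
\end{proof}

\section{The case $d\le(q-1)q^{k-2}$}

\begin{theorem}\label{thm:below}
Let $c_2=c_3=0$, and let $c_q=16q^3$ for $q\ge4$. There is $k_0=k_0(q)$ such that, for all $k\ge k_0$ and all $1\le d\le(q-1)q^{k-2}-c_q$, every $(n,q^k,d)$ code satisfies
\[
n\ge\sum_{j=0}^{k-1}\left\lceil\frac d{q^j}\right\rceil .
\]
\end{theorem}
\begin{proof}
Let $d_0$ be a large constant depending on $q$. For $d\le2$ the claim is the Singleton bound. For $3\le d\le d_0$, the Hamming bound gives $n\ge k+\log_qk$. For large $k$ this exceeds $k+2d_0\ge g_q(k,d)$.

Now let $d>d_0$, and let $k'\le k$ be least with $d\le(q-1)q^{k'-2}-c_q$. Then $g_q(k,d)=g_q(k',d)+k-k'$. By Lemma~\ref{lem:short} we may assume that $k=k'$, so that $k=O(\log d)$.

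Suppose the bound fails. Adding constant coordinates, we obtain an $(n,q^k,d)$ code with $n=g_q(k,d)-1$. Write $d=(q-1)q^{k-2}-e$, where $e\ge c_q$. Lemma~\ref{lem:digits} applies with $h=1$ and $f=q^{k-2}+e$. Since $e<(q-1)q^{k-2}$, we have $s_q(f)=s_q(e)+1$. It follows that
\[
t=s_q(e)-(q-1),\qquad (q-1)(q^{k-1}-n)=qe-t>0 .
\]
Thus $q^k>qn$, and Lemma~\ref{lem:short} gives $t\ge1$. On the other hand $t\le(q-1)k=O(\log d)$ and $n\ge d$. So Theorem~\ref{thm:size} applies if $d_0$ is large. It gives $q^{k-1}-n\le(q-1)t^2$, that is,
\begin{equation}\label{eq:final}
qe\le t+(q-1)^2t^2 .
\end{equation}
We show that no integer $e\ge c_q$ with digit sum $t+q-1$ satisfies this.

If $q=2$, then $e\ge2^{t+1}-1$, and $2^{t+2}-2>t+t^2$ for all $t\ge1$.

If $q=3$, the least integer with digit sum $s$ is $3^{s/2}-1$ or $2\cdot3^{(s-1)/2}-1$, according to the parity of $s$. So $3e\ge9\cdot3^{t/2}-3$. The inequality $9\cdot3^{t/2}>4t^2+t+3$ holds for $t=1,2,3,4$. From then on its right side grows by a factor less than $\sqrt3$ at each step. Hence $3e>t+4t^2$.

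If $q\ge4$, put $i=\lfloor\log_qe\rfloor$, so that $t\le i(q-1)$. Then \eqref{eq:final} gives $e\le(q-1)t^2\le i^2(q-1)^3$. For $i\le4$ this contradicts $e\ge16q^3$. For $i\ge5$ it contradicts $e\ge q^i>i^2(q-1)^3$.
\end{proof}

\begin{remark}
For $q\ge4$ and large $k$, the proof also settles those $0\le e<16q^3$ for which $s_q(e)\le q-1$ or \eqref{eq:final} fails. We do not know whether one can take $c_q=0$ for every $q$.
\end{remark}

\section{The case $d>(q-1)q^{k-2}$}

We first show that a code close to the Plotkin range can be made systematic at a small cost.

\begin{lemma}\label{lem:sys}
Fix $\lambda>0$, and let $k$ be sufficiently large in terms of $q$ and $\lambda$. Let $C$ be an $(n,q^k,d)$ code with $n\ge2k$ and $0\le t\le\lambda n/q^k$. Then $C$ can be turned into a systematic code by changing fewer than $3\sqrt k$ symbols in each word.
\end{lemma}
\begin{proof}
Let $Y\subseteq C$ have $m$ words, and let $m_{j,a}$ be the number of them with symbol $a$ in coordinate $j$. By \eqref{eq:embed},
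\begin{equation}\label{eq:var}
\sum_{j=1}^n\sum_a\Bigl(m_{j,a}-\frac mq\Bigr)^2=\frac1q\Bigl\|\sum_{x\in Y}\varphi(x)\Bigr\|^2\le\frac{m(q-1)n+m^2t}q\le(1+\lambda)mn .
\end{equation}

We perform random steps, indexed by $l=k,k-1,\dots,1$. Before step $l$, we have chosen and modified $k-l$ coordinates, and their values divide the words into $q^{k-l}$ cells of size $m=q^l$. Choose an unused coordinate $j$ uniformly at random. In each cell, and for each symbol $a$ with $m_{j,a}>m/q$, select uniformly at random $m_{j,a}-m/q$ of the words having $a$ in coordinate $j$. Change this coordinate in the selected words so that every symbol occurs exactly $m/q$ times in the cell. After the last step the code is systematic.

Fix a word $x$, and condition on all steps before step $l$. Given $j$, the word $x$ is changed with probability at most $(q/m)|m_{j,x_j}-m/q|$, where the counts refer to its cell. At least $n/2$ coordinates are unused, and they still have their original values. By \eqref{eq:var} and Cauchy--Schwarz, $x$ is therefore changed in step $l$ with conditional probability at most $\gamma q^{-l/2}$, where $\gamma=q\sqrt{2(1+\lambda)}$. So the probability that $x$ is changed at least $s$ times is at most
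\[
\sum_{1\le l_1<\dots<l_s}\ \prod_{i=1}^s\gamma q^{-l_i/2}\le\prod_{i=1}^s\sum_{l\ge i}\gamma q^{-l/2}\le(4\gamma)^sq^{-s^2/4}.
\]
For $s=\lceil3\sqrt k\rceil$ and large $k$ this is less than $q^{-k}$. A union bound over the words finishes the proof.
\end{proof}

\begin{theorem}\label{thm:above}
Fix real numbers $\alpha\ge1$ and $\varepsilon>0$. For every sufficiently large $k$ there is a distance $d$ such that
\[
\alpha<\frac d{(q-1)q^{k-2}}<\alpha+\varepsilon
\qquad\text{and}\qquad
S_q(k,d)\le g_q(k,d)-\Bigl(\frac12-\varepsilon\Bigr)k .
\]
\end{theorem}
\begin{proof}
Implied constants may now depend on $q$, $\alpha$ and $\varepsilon$. Let $p\equiv1\pmod q$ be a prime with
\[
\alpha+\varepsilon/3<p/q^{k-1}<\alpha+2\varepsilon/3 .
\]
By the prime number theorem for arithmetic progressions, there are $\Omega(q^k/k)$ such primes.

We use the classical power residue codes (see \cite{Sid}). Let $\psi:\mathbb F_p^*\to\mathbb Z/q\mathbb Z$ be a surjective homomorphism, and set $\psi(0)=0$. For $a\in\mathbb F_p$ and $b\in\mathbb Z/q\mathbb Z$, take the word $(\psi(z-a)+b)_{z\in\mathbb F_p}$. Distinct words with the same $a$ agree nowhere. If $a\ne a'$, the map $z\mapsto(z-a)/(z-a')$ is injective from $\mathbb F_p\setminus\{a,a'\}$ to $\mathbb F_p^*$. So the corresponding words agree in at most $(p-1)/q+2$ places. We obtain $qp\ge q^k$ words of length $p$ and distance at least $(q-1)(p-1)/q-1$, which corresponds to $t=2q-1$.

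Keep $q^k$ of these words and apply Lemma~\ref{lem:sys} with $\lambda=2q^2$. This gives
\[
S_q(k,d)\le p,\qquad\text{where}\quad d=\frac{(q-1)(p-1)}q-1-\lceil6\sqrt k\rceil .
\]
For large $k$ this $d$ lies in the required interval. Write $d=hq^{k-1}-f$ as in Lemma~\ref{lem:digits}. Then $h=O(1)$, and
\[
g_q(k,d)-p=\frac{s_q(f)}{q-1}-O(\sqrt k).
\]
Different primes give different distances, so each $f$ arises from $O(1)$ primes. By Hoeffding's inequality, the integers $0\le f<q^{k-1}$ with $s_q(f)<(1-\varepsilon)(q-1)k/2$ form a proportion that is exponentially small in $k$. Their number is thus $o(q^k/k)$. Some prime $p$ therefore has $s_q(f)\ge(1-\varepsilon)(q-1)k/2$, and for this prime $g_q(k,d)-p\ge(1/2-\varepsilon)k$.
\end{proof}

Taking $\alpha=1$ shows that the range of Theorem~\ref{thm:below} cannot be enlarged by any constant factor, even for systematic codes.

\begin{remark}
Suppose that $k\ge5$ and that a Hadamard matrix of order $2^{k-1}+4$ exists. Its rows and their negatives, punctured once, contain a binary $(2^{k-1}+3,\,2^k,\,2^{k-2}+1)$ code. By Lemma~\ref{lem:digits}, $g_2(k,2^{k-2}+1)=2^{k-1}+k-1$. For every large $k$ for which such a matrix exists, the least distance at which a binary code with $2^k$ words violates the Griesmer bound is therefore exactly $2^{k-2}+1$.
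\end{remark}

\end{document}
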